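\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{{\rm op}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A $d^{5/4}$ Barrier for Gaussian Pooling and Hadamard Sampling in Least Squares with Coordinate-wise Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sketch for an $n\times d$ least-squares problem has the coordinate-wise guarantee if, with probability $1-\delta$, its solution satisfies $\|\widehat x-x^\star\|_\infty\le\frac{\epsilon}{\sqrt d}\|Ax^\star-b\|_2\|A^\dagger\|_\op$. Song and Zhang obtained this guarantee with a Gaussian-pooled Hadamard transform that pads the input to dimension $N=\widetilde O(n+\epsilon^{-2}d^3)$. They also found gaps in two published proofs that the subsampled randomized Hadamard transform (SRHT) has the guarantee with $\epsilon^{-2}d^{1+o(1)}$ rows, and left the truth of that statement open.

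We show that the statement is false, and that a single quantity governs both sketches. For large $d$ and $d^{-10}\le\delta\le1/4$, let
\[
N_\star:=\epsilon^{-2}d\log d\cdot\log\frac{\log d}{\delta}+\epsilon^{-1/2}d^{5/4}.
\]
For the pooled transform with at least $C\max\{\epsilon^{-2}d\log d,\ d\log^CN\}$ rows, an internal dimension of order $N_\star$ is necessary and sufficient. This lowers its sketching time from $\widetilde O(nd+\epsilon^{-2}d^4)$ to $\widetilde O(nd+\epsilon^{-2}d^2+\epsilon^{-1/2}d^{9/4})$. For the SRHT with independently sampled rows and $\log n\le d^{1/C}$, a row count of order $N_\star$ is necessary and sufficient. Here $C$ is an absolute constant, and the lower bounds take $d$ to be a power of two and $n\ge d\log_2d$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$ have full column rank, let $b\in\R^n$, and let $x^\star$ minimize $\|Ax-b\|_2$. Sketch-and-solve draws a matrix $S\in\R^{m\times n}$ without looking at the data and returns the minimizer $\widehat x$ of $\|SAx-Sb\|_2$. For a Gaussian sketch the error points in a random direction, so each coordinate receives only about a $1/\sqrt d$ share of it. We say that a random $S$ has the \emph{$(\epsilon,\delta)$-guarantee} if, for every such $A$ and $b$, with probability at least $1-\delta$ the matrix $SA$ has full column rank and
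\begin{equation}\label{eq:target}
\|\widehat x-x^\star\|_\infty\le\frac{\epsilon}{\sqrt d}\,\|Ax^\star-b\|_2\,\|A^\dagger\|_\op .
\end{equation}

We study two fast sketches that have been proposed for this purpose. Let $J$ pad a vector with zeros to a dimension $N$ that is a power of two, let $D_\sigma$ be a diagonal of random signs, and let $F$ be the orthogonal Sylvester--Hadamard matrix. The sketches are
\[
S_{\rm SRHT}:=\sqrt{N/m}\;PFD_\sigma J
\qquad\text{and}\qquad
S_{\rm pool}:=BD_\gamma\Pi FD_\sigma J .
\]
The matrix $P$ samples $m$ coordinates independently and uniformly. The matrix $\Pi$ is a uniform permutation, $D_\gamma$ is a diagonal of independent standard Gaussians, and $B$ adds up each of $m$ consecutive blocks of $s=N/m$ coordinates.

Price, Song and Woodruff~\cite[Theorem~10]{psw17} stated that the SRHT has the guarantee with $\epsilon^{-2}d^{1+o(1)}$ rows when $\log n=d^{o(1)}$. They also proved that every oblivious sketch needs $\Omega(\min\{n,\epsilon^{-2}d\})$ rows. Song, Ye, Yin and Zhang~\cite{syyz23} stated the sharper bound $O(\epsilon^{-2}d\log^3(n/\delta))$. Song and Zhang~\cite{sz26} showed that both proofs are incomplete, while noting that the first statement might survive. They then introduced $S_{\rm pool}$ and proved the guarantee for it with $O(\epsilon^{-2}d\log(d/\delta))$ rows and $N=\widetilde O(n+\epsilon^{-2}d^3)$.

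There are two natural ways to try to improve their theorem: reduce the padding, or return to plain sampling. We determine how far each can go. The main obstacle is a bias. Four Hadamard columns whose indices add to zero over $\mathbb F_2$ multiply to the all-ones vector, and the random signs do not hide this relation from the inverse Gram matrix. As a result, a single coordinate of the solution can be shifted by order $(d/m)^2$ under sampling and by order $(d/N)^2$ under pooling.

\subsection{Main Results}

Throughout, $C$ is a sufficiently large absolute constant, $d\ge C$, $0<\epsilon\le1$ and $d^{-10}\le\delta\le1/4$. We put
\[
N_\star:=\epsilon^{-2}d\log d\cdot\log\frac{\log d}{\delta}+\epsilon^{-1/2}d^{5/4}.
\]

\begin{theorem}[Padding for Gaussian pooling]\label{thm:pool}
Let $m\le N$ be powers of two with $m\ge C\max\{\epsilon^{-2}d\log d,\ d\log^CN\}$, and let $n\le N$.
\begin{itemize}
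\item[(a)] If $N\ge CN_\star$, then $S_{\rm pool}$ has the $(\epsilon,\delta)$-guarantee.
\item[(b)] If $N\le N_\star/C$, $d$ is a power of two and $n\ge d\log_2d$, then it does not.
\end{itemize}
\end{theorem}

\begin{theorem}[Rows for the SRHT]\label{thm:srht}
Let $n=N$ be a power of two with $\log n\le d^{1/C}$.
\begin{itemize}
\item[(a)] If $m\ge CN_\star$, then $S_{\rm SRHT}$ has the $(\epsilon,\delta)$-guarantee.
\item[(b)] If $m\le N_\star/C$, $d$ is a power of two and $n\ge d\log_2d$, then it does not.
\end{itemize}
\end{theorem}

For constant $\epsilon$, Theorem~\ref{thm:pool} replaces the exponent $3$ in the padding by $5/4$ and shows that no smaller exponent works. Its hypothesis $m\ge Cd\log^CN$ is met at the row count of~\cite{sz26} when $\epsilon\le\log^{-C/2}N$. For larger $\epsilon$ it costs a polylogarithmic factor in rows, and we do not determine the padding needed with fewer rows.

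Theorem~\ref{thm:srht}(b) refutes the SRHT statements of~\cite{psw17} and~\cite{syyz23}, so neither proof can be repaired. Song and Zhang observed that $\widetilde O(\epsilon^{-2}d)$ sampled rows do suffice when $\epsilon\le d^{-1/2}$. By Theorem~\ref{thm:srht}, the true range is $\epsilon\le d^{-1/6}$, up to logarithms. Even in that range, and for constant $\delta$, sampling needs a factor $\log\log d$ more rows than the $O(\epsilon^{-2}d\log d)$ used by pooling.

\paragraph{Related work.}
Inputs supported on a subgroup are the standard hard case for Hadamard sampling, as in the coupon-collector example of Tropp~\cite{t11}. Derezi\'nski, Liao, Dobriban and Mahoney~\cite{dldm21} studied the bias of inverted sketched Gram matrices, including a lower bound for row sampling. Niu, Garg, Derezi\'nski and Liao~\cite{ngdl26} study debiasing for subsampled least squares. Gaussian and Haar sketches have no bias; see Epperly and Webber~\cite{ew26}. Our proof borrows the self-improving delocalization argument of isotropic local laws~\cite{bekyy14} and the antisymmetrization of Stein's exchangeable pairs~\cite{s86}.

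\paragraph{Roadmap.}
Section~\ref{sec:counter} gives an elementary counterexample to the earlier claims and can be read on its own. Section~\ref{sec:core} states a core lemma that expands the error of both sketches, and Section~\ref{sec:proof} proves it. Section~\ref{sec:conseq} deduces the two theorems and the running time.

\section*{AI Disclosure}
This paper was written by an AI model. Its proofs have not been independently verified.

\section{A Counterexample to the Prior Claims}\label{sec:counter}

We index coordinates from $0$ and write $F_{la}=N^{-1/2}\chi_l(a)$, where $\chi_l(a):=(-1)^{\langle l,a\rangle}$ with indices in binary. For $d$ a power of two and $n\ge2d$, let
\begin{equation}\label{eq:inst}
A:=\Big[\frac{e_0+e_d}{\sqrt2},\,e_1,\ldots,e_{d-1}\Big],\qquad b:=\frac{e_0-e_d}{\sqrt2}.
\end{equation}
The columns of $[A,b]$ are orthonormal. Hence $x^\star=0$, and Eq.~\eqref{eq:target} asks for $\|\widehat x\|_\infty\le\epsilon/\sqrt d$. Let $\widehat x_1$ be the coefficient of the first column.

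\begin{proposition}\label{prop:counter}
Let $S$ be the SRHT with $m\le d^{3/2}/C$ rows, and put $\theta:=d/m$. With probability at least $0.9$, either $SA$ is rank deficient or $|\widehat x_1|\ge\min\{1,\theta^2\}/8$.
\end{proposition}

\begin{proof}
Let $p$ and $q$ be the components of the unit vectors $Se_0$ and $Se_d$ orthogonal to $Se_1,\ldots,Se_{d-1}$. If $SA$ has full column rank, eliminating the last $d-1$ unknowns gives
\[
\widehat x_1=\frac{\|p\|_2^2-\|q\|_2^2}{\|p+q\|_2^2},\qquad\|p+q\|_2^2\le4 .
\]
Let $n_t$ count the sampled rows whose index is $t$ modulo $d$. If some $n_t=0$, then $\sum_{a<d}\sigma_a\chi_t(a)Se_a=0$, so $p=0$ and $\widehat x_1=-1$. When $\theta$ is at least a fixed constant, this happens with probability $1-o(1)$. We may therefore assume that $\theta$ is at most a small constant.

If all $n_t>0$, the Gram matrix of $Se_0,\ldots,Se_{d-1}$ has eigenvalues $y_t:=\theta n_t$ and eigenvectors with entries $\pm d^{-1/2}$. The first diagonal entry of its inverse is therefore
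\[
\|p\|_2^{-2}=\frac1d\sum_t\frac1{y_t}\ \ge\ H:=1+\frac1d\sum_t\sum_{k=2}^5(1-y_t)^k .
\]
The inequality uses $1/y=\sum_{k=0}^5(1-y)^k+(1-y)^6/y$ and $\sum_t(1-y_t)=0$.

Since $n_t$ is binomial, $\E(1-y_t)^k$ equals $\theta$, $-\theta^2$, $3\theta^2$, $0$ for $k=2,3,4,5$, up to $O(\theta^3+\theta/d)$. Resampling one row changes $H$ by $O(\theta^{3/2}/d)$ in $L^2$, so the Efron--Stein inequality gives $\operatorname{Var}H=O(\theta^2/d)$. With probability $0.95$ we thus have $H=1+\theta+2\theta^2+O(\theta^3+\theta/\sqrt d)$, and then
\[
\|p\|_2^2\le1-\theta-\theta^2+O(\theta^3+\theta/\sqrt d).
\]

Given the residues of the sampled rows, $\sqrt m\,Se_d$ is a vector of independent signs. Its squared projection on a fixed space of dimension below $d$ has mean at most $d$ and variance at most $2d$. Hence $\|q\|_2^2\ge1-\theta-O(\theta/\sqrt d)$ with probability $0.95$. As $\theta$ is small and at least $C/\sqrt d$, the two bounds give $\|q\|_2^2-\|p\|_2^2\ge\theta^2/2$.
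\end{proof}

So Eq.~\eqref{eq:target} fails for every $\epsilon\le1$ when $m\le d^{5/4}/3$. With $m=d^{1+o(1)}$ rows the error is at least $d^{-o(1)}$, where $O(d^{-1/2})$ was claimed. One may take $n=d^4$. A repeated row then has probability $o(1)$, so sampling without replacement fails as well.

\section{A Common Expansion for the Two Transforms}\label{sec:core}

\begin{definition}[The two models]
Write $S=TFD_\sigma J$ with $T\in\R^{m\times N}$.
\begin{itemize}
\item In the \emph{sampled model}, $T:=\sqrt{N/m}\,P$, $M:=m$ and $\nu:=N/m$.
\item In the \emph{pooled model}, column $j$ of $T$ is $\gamma_je_{h(j)}$, where $h$ is a uniformly random map whose $m$ fibers $\B_i:=h^{-1}(i)$ all have size $s$. This is the law of $BD_\gamma\Pi$. We put $M:=N$ and $\nu:=2$.
\end{itemize}
In both models, $\theta:=d/M$ and $L:=\log(N+m)$.
\end{definition}

\begin{lemma}[Core lemma]\label{lem:core}
There is an absolute constant $C_0$ such that the following holds when $m\ge dL^{C_0}$. Let $[U_0,r_0]\in\R^{n\times(d+1)}$ have orthonormal columns, and let $c\in\R^d$ be a unit vector. Put $[U,r]:=FD_\sigma J[U_0,r_0]$, let $u_j^\top$ be row $j$ of $U$, and define
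\[
\beta:=-\nu^2\sum_{j,k}u_j\,(u_j^\top u_k)^3\,r_k .
\]
With probability at least $1-e^{-L^2}$, the matrix $SU_0$ has full column rank, $\|\beta\|_2\le4\theta^2+m^{-1/2}$, and
\[
\big|c^\top(SU_0)^\dagger Sr_0-c^\top U_0^\top S^\top Sr_0-c^\top\beta\big|\le\frac{m^{-1/2}+\theta^2}{L}.
\]
\end{lemma}

We fix the signs $\sigma$ and argue in three stages.

\paragraph{Stage 1: fluctuations.} If the residual of the sketched solution is spread over its $N$ coordinates, then a local change of $T$ has little effect. The solution is then close to its mean plus the first-order term.

\paragraph{Stage 2: the mean.} The diagonal of $T^\top T$ reweights the coordinates, and four terms of a Neumann series show that this produces the bias $\beta$. A fixed number of terms cannot handle the off-diagonal part of pooling, because $m/d$ may be only polylogarithmic. We bound its bias by exchanging two coordinates between blocks.

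\paragraph{Stage 3: closing the loop.} Applied to the directions $u_j$, the first two stages show that the residual is better spread than was assumed. We iterate from a trivial bound.

\section{Proof of the Core Lemma}\label{sec:proof}

\subsection{Conventions and Standard Tools}

We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $\|Y\|\le L^{O(1)}Z$, where the exponent is absolute and does not depend on $C_0$. For $C_0$ large, any quantity that is $\prec\sqrt{d/m}$ is at most $L^{-2}$.

We use two standard inequalities, for $q\ge1$.
\begin{itemize}
\item \emph{Hanson--Wright}~\cite{rv13}. If $g$ has independent Rademacher or standard Gaussian entries, then $|g^\top Yg-\operatorname{tr}Y|=O(\sqrt q\,\|Y\|_F+q\|Y\|)$ with probability $1-2e^{-q}$.
\item \emph{Matrix Bernstein}~\cite{t12,gn10}. Take positive semidefinite $k\times k$ matrices of norm at most $R$, either independent or sampled without replacement from a finite family. If the mean of their sum has norm at most $\mu$, then the sum is within $O(\sqrt{\mu Rq}+Rq)$ of its mean with probability $1-2ke^{-q}$.
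\end{itemize}

Put $f:=Uc$. Each row of $\sqrt NFD_\sigma$ is a Rademacher vector. By Hanson--Wright, with probability $1-e^{-L^3}$,
\begin{equation}\label{eq:flat}
N\|u_j\|_2^2-d\prec\sqrt d,\qquad r_j\prec N^{-1/2},\qquad f_j\prec N^{-1/2}\qquad\text{for all }j .
\end{equation}
We fix such a $\sigma$, so that only $T$ is random. For positive semidefinite $Y$, Schur's inequality states that $\|Y\circ Z\|\le\max_jY_{jj}\,\|Z\|$. Applying it twice gives
\[
\|\beta\|_2\le\nu^2\max_j\|u_j\|_2^4\le4\theta^2+O_\prec(\sqrt d/m),
\]
which proves the bound on $\beta$.

Let $X:=TU$ have rows $x_i^\top$, and define
\[
G:=X^\top X,\qquad\xi:=G^{-1}X^\top Tr,\qquad z:=r-U\xi,\qquad\rho:=Tz .
\]
Thus $\xi=(SU_0)^\dagger Sr_0$ and $X^\top\rho=0$. In every regression problem below, we set the solution and the inverse Gram matrix to zero unless the joint Gram matrix of design and response is within $1/2$ of the identity. Then $\|\xi\|_2\le1$, and all our random variables have second moments $e^{O(L)}$. Discarding an event of probability $e^{-L^2}$ changes an expectation by at most $e^{-L^2/3}$, and we omit such terms.

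\begin{claim}[The good event]\label{clm:good}
On an event $\mathcal E$ of probability at least $1-e^{-L^3}$, the following hold for all $i$.
\begin{itemize}
\item[(a)] $[U,r]^\top T^\top T[U,r]-I\prec\sqrt{d/m}$, $\ x_i\prec\sqrt{d/m}$, $\ (Tf)_i\prec m^{-1/2}$, and every entry of $T$ is $\prec\sqrt{N/M}$.
\item[(b)] In the pooled model, $[U,r]^\top D_\gamma^2[U,r]-I\prec\sqrt\theta$ and $\|U_{\B_i}\|^2\prec\theta+1/m$.
\item[(c)] $\|\rho\|_\infty\prec\sqrt{N/m}\,\|z\|_\infty$.
\end{itemize}
\end{claim}

\begin{proof}
The rows of $T$ are independent (given $h$, in the pooled model), and $\E T^\top T=I$. The bounds on entries and rows follow from Eq.~\eqref{eq:flat} and Gaussian tails. After truncating at these bounds, matrix Bernstein gives the rest of (a) and (b).

Part (c) is immediate in the sampled model. In the pooled model, let $z^{(i)}$ be the residual $r-U\xi$ computed without row $i$, and let $G_i:=G-x_ix_i^\top$. The Sherman--Morrison formula gives $|\rho_i|\le|(Tz^{(i)})_i|$ and $z^{(i)}=z+UG_i^{-1}x_i\rho_i$. Given $h$, the vector $z^{(i)}$ is independent of the Gaussians in $\B_i$. So, outside an event of probability $e^{-L^4}$ and on the event in (a),
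\[
\rho_i\prec\|z^{(i)}_{\B_i}\|_2\prec\sqrt s\,\|z\|_\infty+(d/m)|\rho_i| .
\]
The second step uses $\|U_{\B_i}\|_F\prec\sqrt{d/m}$. We absorb the last term on the left.
\end{proof}

A \emph{move} turns $T$ into a matrix $T'$ as follows. In the sampled model, it resamples a uniformly chosen row. In the pooled model, it draws independent uniform $j,k$, and with equal probability either resamples $\gamma_j$ or exchanges $h(j)$ and $h(k)$. The pair $(T,T')$ is exchangeable, and a prime marks a quantity computed from $T'$. The Efron--Stein inequality and the spectral gap $2/N$ of random transpositions~\cite{ds81} give
\[
\operatorname{Var}\varphi\le M\,\E(\varphi'-\varphi)^2
\]
for every function $\varphi$ of $T$. The next lemma is the argument of Gromov and Milman~\cite{gm83} with an exceptional set.

\begin{lemma}[Concentration]\label{lem:conc}
Suppose that $\Pr[T\notin\mathcal G]\le\eta$ and that $M\,\E[(\varphi'-\varphi)^2\mathbf 1_{T'\in\mathcal G}\mid T]\le a^2$ for all $T\in\mathcal G$. Then, for every integer $q\ge1$,
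\[
\Pr[|\varphi-\operatorname{med}\varphi|>3aq]\le2^{-q}+32M\eta .
\]
\end{lemma}

\begin{proof}
For $t\ge\operatorname{med}\varphi$, let $\psi$ be $(\varphi-t)/(3a)$ clipped to $[0,1]$. It vanishes with probability at least $1/2$, so
\[
\tfrac12\Pr[\varphi>t+3a]\le\operatorname{Var}\psi\le2M\,\E(\psi-\psi')_+^2\le\tfrac29\Pr[\varphi>t]+4M\eta .
\]
Iterate $q$ times, and repeat the argument for $-\varphi$.
\end{proof}

We always take $q:=\lceil2L^3\rceil$. By our convention on moments, the median may then be replaced by the mean.

\subsection{Fluctuations Under a Delocalization Hypothesis}

For $\Lambda\ge1$ and $e^{-L^3}\le\eta\le e^{-L^3/2}$, let $\mathsf H(\Lambda,\eta)$ be the statement that the event
\[
\mathcal G:=\mathcal E\cap\{\|z\|_\infty\le\Lambda/\sqrt N\}
\]
has probability at least $1-\eta$. On $\mathcal G$ we also have $\|\rho\|_\infty\prec\Lambda/\sqrt m$.

\begin{lemma}[Fluctuations]\label{lem:fluct}
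Assume $\mathsf H(\Lambda,\eta)$ and fix a unit vector $w$. With probability $1-O(M\eta)$,
\[
w^\top(\xi-\E\xi)\prec\frac{\Lambda}{\sqrt m},\qquad
c^\top(\xi-\E\xi)-f^\top T^\top Tr\prec\frac{\Lambda\sqrt d}{m}.
\]
\end{lemma}

\begin{proof}
Let $T,T'\in\mathcal G$. The matrix $\Delta:=T'-T$ is supported on a set $I$ of at most two rows and a set $K$ of at most two columns, and $\Delta\prec\sqrt{N/M}$. For $v$ in the range of $U$, put
\[
[v]:=M^{-1/2}\|(Tv)_I\|_2+\sqrt{N/(Mm)}\,\|v_K\|_2 .
\]
Averaging over the move gives $\E\|(Tv)_I\|_2^2\le2\|Tv\|_2^2/m$ and $N\,\E\|v_K\|_2^2\le2\|v\|_2^2+\|Tv\|_2^2$. Together with the bounds on $x_i$ and $u_j$, this yields
\begin{equation}\label{eq:bracket}
M\,\E\big[[v]^2\mid T\big]=O(\|v\|_2^2/m),\qquad[v]\prec\sqrt{d/(mM)}\,\|v\|_2 .
\end{equation}
The first bound requires $v$ to be determined by $T$, and the second holds for all $v$ in the range of $U$.

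Take $v:=UG^{-1}w$. The normal equations $(Tv)^\top\rho=0$ and $(T'v)^\top\rho'=0$ give
\begin{equation}\label{eq:move}
w^\top(\xi'-\xi)=(Tv)^\top T(z-z')=(Tv)^\top\Delta z'+(\Delta v)^\top\rho'\prec\Lambda[v].
\end{equation}
Eq.~\eqref{eq:bracket} and Lemma~\ref{lem:conc} now prove the first assertion. Taking the supremum over $w$ also gives $\xi'-\xi\prec\Lambda\sqrt{d/(mM)}$.

For the second assertion, let $\varphi:=c^\top\xi-f^\top T^\top Tr$ and $v:=UG^{-1}c$. The move changes $f^\top T^\top Tr$ by $(Tf)^\top\Delta r+(\Delta f)^\top T'r$. Subtracting this from Eq.~\eqref{eq:move}, we get
\begin{align*}
\varphi'-\varphi&=(T(v-f))^\top\Delta z'+(\Delta(v-f))^\top\rho'-(Tf)^\top\Delta U\xi'-(\Delta f)^\top T'U\xi'\\
&\prec\Lambda[v-f]+[U\xi']\ \prec\ \Lambda[v-f]+[U\xi]+\frac{\Lambda d}{mM}.
\end{align*}
The second step uses the entrywise bounds on $f$ and $Tf$, and the third uses the bound on $\xi'-\xi$. Both $v-f$ and $\xi$ are $\prec\sqrt{d/m}$. So Lemma~\ref{lem:conc} applies with $a\prec\Lambda\sqrt d/m$. Finally, $\E\varphi=c^\top\E\xi$ because $f^\top r=0$.
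\end{proof}

\subsection{The Bias of the Diagonal Weights}

Let $\widetilde\xi$ be the solution obtained when $T^\top T$ is replaced by its diagonal. Then $\widetilde\xi=\xi$ in the sampled model, and also in the pooled model with $s=1$.

\begin{lemma}\label{lem:diag}
We have $\E\widetilde\xi-\beta\prec\sqrt d/M+\theta^{5/2}$.
\end{lemma}

\begin{proof}
Write $\widetilde\xi=(I+Z)^{-1}g$, where $(Z,g)=\sum_{i=1}^M(Z_i,g_i)$ is a sum of independent centered terms. These terms are $(x_ix_i^\top-I/m,\ x_i(Tr)_i)$ in the sampled model and $(\gamma_i^2-1)(u_iu_i^\top,\ u_ir_i)$ in the pooled model. On $\mathcal E$, both $Z$ and $g$ are $\prec\sqrt\theta$. Hence
\[
\E\widetilde\xi=-\E Zg+\E Z^2g-\E Z^3g+O_\prec(\theta^{5/2}).
\]
After expanding the products, a term survives only if each index in it occurs at least twice.

\emph{Terms with one index.} For $k=1,2,3$, we have $\sum_i\E Z_i^kg_i=\sum_j\lambda_ju_jr_j$. Here $\lambda_j=((N\|u_j\|_2^2-1)/m)^k$ in the sampled model, and $\lambda_j=\E(\gamma_1^2-1)^{k+1}\|u_j\|_2^{2k}$ in the pooled model. By Eq.~\eqref{eq:flat}, $\lambda_j$ is constant in $j$ up to $O_\prec(\sqrt d/M)$. Since $U^\top r=0$, the sum is $\prec\sqrt d/M$.

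\emph{Terms with two indices.} These occur only in $\E Z^3g$, in the patterns $iikk$, $ikki$ and $ikik$. We let $i$ and $k$ range freely over two independent copies of the family. The added terms with $i=k$ form a $1/m$ fraction of the total in the sampled model. In the pooled model they form a constant multiple of $\sum_j\|u_j\|_2^6u_jr_j$. In both cases they are $\prec\sqrt d/M$.

For a fixed matrix $Y$, direct computation gives
\[
\sum_i\E Z_iYZ_i=\nu\sum_j(u_j^\top Yu_j)u_ju_j^\top-\nu_0Y,\qquad
\sum_i\E Z_iYg_i=\nu\sum_j(u_j^\top Yu_j)u_jr_j,
\]
with $\nu_0=1/m$ in the sampled model and $\nu_0=0$ in the pooled model. By the first identity, $\sum_i\E Z_i^2$ is a scalar matrix of size $O(\theta)$ plus $O_\prec(\sqrt d/M)$. The second sum is always $\prec\theta\|Y\|$, and it is $\prec\sqrt d/M$ for $Y=I$. The patterns $iikk$ and $ikki$ therefore contribute $O_\prec(\sqrt d/M)$.

For the pattern $ikik$, apply the first identity with $Y=Z_k$ and then the second with $Y=u_ju_j^\top$. The result is $-\beta-\nu_0\sum_k\E Z_kg_k$, which proves the lemma.
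\end{proof}

\subsection{The Bias of Summing the Blocks}

This subsection concerns only the pooled model. We first show that all rows have nearly the same leverage. Let $R:=I-XG^{-1}X^\top$.

\begin{lemma}\label{lem:lev}
With probability $1-e^{-L^2}$, we have $(R_{ii}-R_{ll})^2\prec(\theta+1/m)\,d/m$ for all $i,l$.
\end{lemma}

\begin{proof}
Let $T,T'\in\mathcal E$, let $\Delta,I,K$ be as before, and put $y:=Re_i$ and $v:=UG^{-1}x_i$. Then $e_i-T'v=y-\Delta v$, so
\[
R'_{ii}=\|y-\Delta v\|_2^2-\|X'G'^{-1}X'^\top(y-\Delta v)\|_2^2 .
\]
Since $\|y\|_2^2=R_{ii}\le1$ and $X'^\top y=U^\top\Delta^\top y$, it follows that
\[
R'_{ii}-R_{ii}\prec\|y_I\|_2\|v_K\|_2+\|v_K\|_2^2+\theta\|y_I\|_2^2 .
\]
Up to a constant, $N$ times the mean square of the right side is at most
\[
\sum_ly_l^2\Big(\|v_{\B_l}\|_2^2+\frac{\|v\|_2^2}m\Big)+\|v\|_\infty^2\|v\|_2^2+\theta^2s\ \prec\ \Big(\theta+\frac1m\Big)\frac dm .
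\]
Here we used Claim~\ref{clm:good}(b) and $\theta s=d/m$. By symmetry, all $R_{ii}$ have the same median. Lemma~\ref{lem:conc} and a union bound finish the proof.
\end{proof}

\begin{lemma}[Two-coordinate exchange]\label{lem:swap}
Assume $\mathsf H(\Lambda,\eta)$. There is a bounded random scalar $\bar\kappa$, equal to $1+O_\prec(d/m)$ on $\mathcal E$, such that
\[
\E[\bar\kappa(\xi-\widetilde\xi)]\prec\frac{\Lambda\sqrt d}m+\frac dm\,\theta^2 .
\]
\end{lemma}

\begin{proof}
Let $\kappa_k$ be the value of $R_{h(k)h(k)}$ after column $k$ of $T$ is set to zero, and let $\bar\kappa:=\avg_k\kappa_k$. Each $\kappa_k$ is $1+O_\prec(d/m)$ on $\mathcal E$. Write $\gamma_j=\tau_j|\gamma_j|$, and put
\[
a_j:=|\gamma_j|u_j,\qquad\zeta_j:=|\gamma_j|z_j,\qquad\Phi_j:=\tau_j\rho_{h(j)} .
\]
Fix a unit vector $w$ and let $\alpha_j:=w^\top(U^\top D_\gamma^2U)^{-1}a_j$. These weights depend only on $|\gamma|$, and $\sum_j\alpha_j^2\le2$. The normal equations for $\xi$ and $\widetilde\xi$ give $\sum_j\alpha_j\Phi_j=0$ and $\sum_j\alpha_j\zeta_j=w^\top(\widetilde\xi-\xi)$.

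Draw $(j,k)$ uniformly among the pairs with $h(j)\ne h(k)$. Omitting one block changes $\bar\kappa$ by $O(1/m)$, so
\begin{equation}\label{eq:pair}
\E[\bar\kappa\,w^\top(\xi-\widetilde\xi)]=N\,\E[\alpha_j(\Phi_j-\kappa_k\zeta_j)]+O(1/m).
\end{equation}

\emph{Step 1: remove two columns.} Let $X_0,G_0,\xi_0,\rho_0$ describe the problem in which columns $j$ and $k$ of $T$ are zero. It is well conditioned on $\mathcal E$. Let $p_j,p_k$ be rows $h(j),h(k)$ of $X_0$, write $\langle x,y\rangle:=x^\top G_0^{-1}y$, and define
\begin{gather*}
t:=\langle a_j,a_j\rangle,\qquad\kappa:=1-\langle p_j,p_j\rangle,\qquad\kappa^*:=1-\langle p_k,p_k\rangle,\\
\zeta^0:=|\gamma_j|(r_j-u_j^\top\xi_0),\qquad\varrho:=(\rho_0)_{h(j)} .
\end{gather*}
Two operations preserve the joint law of $(T,j,k)$ and leave both $|\gamma|$ and the reduced problem unchanged. The first flips $\tau_j$. The second exchanges $h(j)$ and $h(k)$. It swaps $p_j$ with $p_k$ and $\kappa$ with $\kappa^*$, and it fixes $t$ and $\zeta^0$.

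\emph{Step 2: the cross terms are small.} Let $\mu_1:=|\langle p_j,p_k\rangle|$. Let $\mu_2$ be the largest of $|\langle a_j,a_k\rangle|$ and the four numbers $|\langle a_l,p_{l'}\rangle|$ with $l,l'\in\{j,k\}$. We claim that
\begin{equation}\label{eq:cross}
\E\mu_1^2\prec d/m^2,\qquad\E\mu_2^2\prec\theta/m .
\end{equation}
Let $G_1$ be the Gram matrix with only column $j$ removed, which does not depend on $k$. Put $Y:=[x_{h(k)},a_k]$, so that $Y\prec\sqrt{d/m}$. Then $G_0=G_1+YQY^\top$ for a $2\times2$ matrix $Q$ with $\|Q\|\le2$, and hence
\[
G_0^{-1}Y=G_1^{-1}Y(I+QY^\top G_1^{-1}Y)^{-1}.
\]
The last factor has norm at most $2$. So for any vector $x$ that does not depend on $k$,
\[
\E_k\|x^\top G_0^{-1}Y\|_2^2\le4\,\E_k\|x^\top G_1^{-1}Y\|_2^2=O(\|x\|_2^2/m),
\]
because $\sum_ix_ix_i^\top$ and $\sum_ka_ka_k^\top$ have bounded norm. Recall that $p_k=x_{h(k)}-\tau_ka_k$. The choice $x=p_j$ bounds $\mu_1$. The choice $x=a_j$ bounds $\langle a_j,p_k\rangle$ and $\langle a_j,a_k\rangle$. The other three products have the law of $\langle a_j,p_k\rangle$, by the exchange and by the symmetry between $j$ and $k$. This proves Eq.~\eqref{eq:cross}. Consequently,
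\[
\mathsf e:=\Lambda\Big(\frac{\mu_1}{\sqrt N}+\frac{\mu_2}{\sqrt m}\Big)
\qquad\text{satisfies}\qquad
(N\,\E\mathsf e^2)^{1/2}\prec\frac{\Lambda\sqrt d}m .
\]

\emph{Step 3: restore the columns.} Put $y:=\tau_j\zeta_je_{h(j)}+\tau_k\zeta_ke_{h(k)}$. The definition of $\rho$ and the normal equations read
\[
\rho=\rho_0-X_0(\xi-\xi_0)+y,\qquad X_0^\top\rho+a_j\Phi_j+a_k\Phi_k=0 .
\]
Therefore $\xi-\xi_0=G_0^{-1}(X_0^\top y+a_j\Phi_j+a_k\Phi_k)$. We substitute this into $\Phi_j=\tau_j\rho_{h(j)}$ and $\zeta_j=\zeta^0-a_j^\top(\xi-\xi_0)$. On $\mathcal G$, every $\zeta_l$ is $\prec\Lambda/\sqrt N$ and every $\Phi_l$ is $\prec\Lambda/\sqrt m$, so we obtain
\begin{equation}\label{eq:two}
\Phi_j=\tau_j\varrho+\kappa\zeta_j+O_\prec(\mathsf e),\qquad\zeta_j=\zeta^0-t\Phi_j+O_\prec(\mathsf e).
\end{equation}
Restoring column $j$ alone is a rank-two update of $G_0$ along $p_j$ and $a_j$, of the form used in Step~2. Hence $\kappa_k=\kappa^*+O(\mu_1^2+\mu_2^2)$. Solving Eq.~\eqref{eq:two} now gives
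\[
\Phi_j-\kappa_k\zeta_j=\tau_j\varrho\,\frac{1+t\kappa^*}{1+t\kappa}+\frac{(\kappa-\kappa^*)\zeta^0}{1+t\kappa}+O_\prec(\mathsf e).
\]

\emph{Step 4: average.} We insert this into Eq.~\eqref{eq:pair}. The first term contributes zero, by the flip of $\tau_j$. The last contributes $O_\prec(\Lambda\sqrt d/m)$, by Cauchy--Schwarz. Averaging the middle term with its image under the exchange turns it into
\[
-\frac{t\,\zeta^0\,(\kappa-\kappa^*)^2}{2(1+t\kappa)(1+t\kappa^*)} .
\]
Removing two columns changes $X$ by $O_\prec(\sqrt\theta)$, and so changes each $x_i^\top G^{-1}x_i$ by $O_\prec(\sqrt{\theta d/m})$. Lemma~\ref{lem:lev} thus gives $(\kappa-\kappa^*)^2\prec(\theta+1/m)d/m$. We also have $t\prec\theta$. Finally, $\sum_l\zeta_l^2=O(1)$ and $\sum_l\Phi_l^2=O(s)$, so Eq.~\eqref{eq:two} gives
\[
N\,\E(\zeta^0)^2\prec1+\theta^2s+N\,\E\mathsf e^2\prec1+\Lambda^2d/m^2 .
\]
By Cauchy--Schwarz, the middle term contributes $O_\prec(\theta^2d/m+\Lambda\sqrt d/m)$. As $w$ was arbitrary, the lemma follows.
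\end{proof}

\subsection{Closing the Loop}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Suppose that $\mathsf H(\Lambda,\eta)$ always implies
\begin{equation}\label{eq:mean}
\E\xi-\beta\prec\sqrt{d/m}\,\big(\Lambda/\sqrt m+\theta^2\big).
\end{equation}
Apply Lemma~\ref{lem:fluct} to the $N$ directions of the rows $u_j$. With probability $1-O(NM\eta)$,
\[
\sqrt N\,\|z\|_\infty\le L^{O(1)}\Big(1+\sqrt d\,\big(\Lambda/\sqrt m+\theta^2\big)\Big)\le\frac\Lambda2+\Lambda_0,
\qquad\Lambda_0:=L^{O(1)}(1+\sqrt d\,\theta^2).
\]
Thus $\mathsf H(\Lambda,\eta)$ implies $\mathsf H(\Lambda/2+\Lambda_0,\ O(NM\eta))$, and $\Lambda_0$ is the same in every round. The statement $\mathsf H(2\sqrt N,e^{-L^3})$ holds because $\|z\|_2\le2$. After $O(L)$ rounds we reach $\mathsf H(3\Lambda_0,\ e^{O(L^2)-L^3})$. Since $\Lambda_0/\sqrt m\prec m^{-1/2}+\theta^2$, Lemma~\ref{lem:fluct} and Eq.~\eqref{eq:mean} give
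\[
c^\top\xi-f^\top T^\top Tr-c^\top\beta\prec\sqrt{d/m}\,\big(m^{-1/2}+\theta^2\big)
\]
with probability $1-e^{O(L^2)-L^3}$. For $C_0$ large, this proves the lemma.

It remains to verify Eq.~\eqref{eq:mean}. When $\xi=\widetilde\xi$, it follows from Lemma~\ref{lem:diag}. This settles the sampled model and the pooled model with $s=1$. In particular, Lemma~\ref{lem:fluct} for $s=1$ now gives $\E|w^\top(\widetilde\xi-\E\widetilde\xi)|\prec N^{-1/2}+\theta^2$ for every unit $w$, and the law of $\widetilde\xi$ does not depend on $s$.

For general $s$, combining this with Lemma~\ref{lem:fluct} yields
\[
\E[(1-\bar\kappa)\,w^\top(\xi-\widetilde\xi)]\prec\frac dm\Big(\|\E(\xi-\widetilde\xi)\|_2+\frac\Lambda{\sqrt m}+\theta^2\Big).
\]
We add the bound of Lemma~\ref{lem:swap}, maximize over $w$, and absorb the first term. This gives $\E(\xi-\widetilde\xi)\prec\Lambda\sqrt d/m+\theta^2d/m$. Together with Lemma~\ref{lem:diag}, it proves Eq.~\eqref{eq:mean}.
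\end{proof}

\section{Regression Consequences and Running Time}\label{sec:conseq}

\subsection{The First-Order Term}

In this subsection we assume $m\ge dL^{C_0}$ and put
\[
\Xi:=\Big(\frac{\log d}{M}\,\log\frac{\log d}\delta\Big)^{1/2}.
\]

\begin{lemma}[Upper bound]\label{lem:up}
Let $[U_0,r_0]$ have orthonormal columns, and let $c_1,\ldots,c_d$ be unit vectors. With probability at least $1-\delta/2$,
\[
\max_l|c_l^\top U_0^\top S^\top Sr_0|=O\big(\Xi+\sqrt{(\log d)/m}\big).
\]
\end{lemma}

\begin{proof}
Let $y:=\sqrt N\,r$ and $x:=\sqrt N\,f$, where $f$ ranges over the $d$ vectors $Uc_l$. Functions of vectors act entrywise, and averages are over the $N$ coordinates. A Rademacher sum $Y$ of variance one satisfies $\E e^{Y^2/4}\le\sqrt2$. By Markov's inequality, with probability $1-\delta/4$ we have $\avg e^{y^2/4}\le12/\delta$, and $\avg e^{x^2/4}\le12d/\delta$ for all $d$ choices of $x$.

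Since $\avg x^2=1$, Jensen's inequality gives, for every vector $\varphi$,
\[
\avg(x^2\varphi)\le\log\avg e^\varphi+\avg(x^2\log x^2)\le\log\avg e^\varphi+\log\avg x^4 .
\]
The choice $\varphi=x^2/4$ shows that $\avg x^4=O(\log d)$. The choice $\varphi=y^2/4$ then shows that
\[
V:=\avg(x^2y^2)=O\Big(\log\frac{\log d}\delta\Big).
\]
Fix $\sigma$ for which these bounds and Eq.~\eqref{eq:flat} hold. In the sampled model, $f^\top T^\top Tr$ is an average of $m$ independent centered terms of variance $V$ and size $\prec1$. By Bernstein's inequality, it is $O(\Xi)$ with probability $1-d^{-12}$.

In the pooled model, given $h$, it is a Gaussian quadratic form with trace zero and operator norm $\prec1/m$. Its squared Frobenius norm is $\sum_i\|f_{\B_i}\|_2^2\|r_{\B_i}\|_2^2$. This sum has mean at most $V/N+1/m$, and a move changes it by $O_\prec(1/(mN))$. By Lemma~\ref{lem:conc}, it is at most $V/N+2/m$ with probability $1-e^{-L^2}$. Hanson--Wright then gives the stated bound with probability $1-d^{-12}$. A union bound over $l$ finishes both cases.
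\end{proof}

\begin{lemma}[Lower bound]\label{lem:low}
Let $d$ be a power of two and $n\ge d\log_2d$. There is a matrix $[A,b]$ with orthonormal columns such that, with probability at least $2\delta$,
\[
\|A^\top S^\top Sb\|_\infty\ge c_1\Xi-O(m^{-1/2}),
\]
where $c_1>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $k$ be a power of two with $2^k\le\sqrt d$. Split the first $2dk$ coordinates into consecutive groups of size $k$, numbered $0,\ldots,2d-1$. Let $b$ be the normalized indicator of group $0$. For $0\le j<d$, let the column $A_j$ be the normalized indicator of group $d+j$.

Write an index of $F$ as $lk+t$ with $0\le t<k$. Then
\[
\sqrt N(FD_\sigma Jb)_{lk+t}=y(t):=k^{-1/2}\sum_{a<k}\sigma_a\chi_t(a).
\]
Let $t_*$ maximize $|y(t)|$, and put $Y:=|y(t_*)|$. We choose $k$ to make $Y^2=\Omega(\log\frac{\log d}\delta)$ likely enough.\begin{itemize}
\item If $\delta\ge1/\log d$, take $k$ as large as possible. Rodier~\cite{r06} proved that $Y^2/(2\log k)\to1$ in probability as $k\to\infty$. So $Y^2\ge\log k$ with probability $0.9$.
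\item Otherwise, take the largest $k$ with $2^k\le\delta^{-1/20}$. With probability $2^{-k}\ge\delta^{1/20}$, all signs in group $0$ are positive, and then $Y^2=k$.
\end{itemize}
It suffices to show that, given the signs in group $0$, some coordinate of $A^\top S^\top Sb$ has size $\Omega(Y\sqrt{(\log d)/M})-O(m^{-1/2})$ with probability $0.8$.

Call $j$ \emph{aligned} if the signs in group $d+j$ equal $\chi_{t_*}$. With probability $1-o(1)$, at least $\sqrt d/2$ indices are aligned. For each of them,
\[
\sqrt N(FD_\sigma JA_j)_{lk+t}=\sqrt k\,\chi_l(d+j)\,\mathbf 1_{t=t_*}.
\]

\emph{Sampled model.} Condition on which sampled rows have $t=t_*$. With probability $1-o(1)$, there are $m_0\ge m/(2k)$ of them. For aligned $j$, the number $A_j^\top S^\top Sb$ is $\sqrt k\,Y/m$ times a sum of $m_0$ independent signs. These sums are pairwise independent in $j$, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Each sum exceeds a small constant times $\sqrt{m_0\log d}$ with probability at least $d^{-1/4}$. By Chebyshev's inequality, one of them does so with probability $1-o(1)$.

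\emph{Pooled model.} The diagonal of $T^\top T$ contributes
\[
\pm\frac{\sqrt k\,Y}N\sum_{l<N/k}\gamma_{lk+t_*}^2\,\chi_l(d+j).
\]
Pair each $l$ with the index that differs from it in the bit of value $d$. The two characters in a pair have opposite signs. The difference of the two squared Gaussians is $2g_lg_l'$, where $g_l,g_l'$ are independent standard Gaussians. Given $g'$, the sums therefore form a Gaussian process in $j$.

The characters of two distinct values of $j$ disagree on half of the pairs. So, with probability $1-o(1)$, all variances and all mean-square increments of this process have order $N/k$. By Sudakov's minoration and Gaussian concentration, its maximum over aligned $j$ is $\Omega(\sqrt{(N/k)\log d})$ with probability $1-o(1)$.

The maximizing $j$ depends only on $\sigma$ and $|\gamma|$. Given these, the off-diagonal contribution to that coordinate has second moment at most
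\[
\frac2m\,\|D_\gamma FD_\sigma JA_j\|_2^2\,\|D_\gamma FD_\sigma Jb\|_2^2 ,
\]
since two coordinates share a block with probability at most $1/m$. This is $O(1/m)$ with probability $1-o(1)$, and Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of the Main Theorems}

The condition $m\ge dL^{C_0}$ holds under the hypotheses of Theorem~\ref{thm:pool}. Under those of Theorem~\ref{thm:srht}, it holds whenever $m\ge d^{5/4}/3$, because $\log n\le d^{1/C}$. Smaller $m$ can occur only in Theorem~\ref{thm:srht}(b), where Proposition~\ref{prop:counter} applies. So we may use Lemma~\ref{lem:core} for $d$ directions at once, at a cost of $de^{-L^2}<\delta/2$ in probability.

\begin{proof}[Proof of part (a) of both theorems]
Let $A=U_0\Sigma V^\top$ be a thin singular value decomposition. Write $b-Ax^\star=\|Ax^\star-b\|_2\,r_0$, where $r_0$ is a unit vector orthogonal to $U_0$. (If the residual vanishes, only the rank assertion is needed, and it follows as in Claim~\ref{clm:good}(a).) Then
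\[
\widehat x-x^\star=\|Ax^\star-b\|_2\,V\Sigma^{-1}(SU_0)^\dagger Sr_0 .
\]
Let $c_l$ be the direction of $\Sigma^{-1}V^\top e_l$, a vector of norm at most $\|A^\dagger\|_\op$. Lemmas~\ref{lem:core} and~\ref{lem:up} give, with probability $1-\delta$,
\[
\|\widehat x-x^\star\|_\infty\le O\big(\Xi+\theta^2+\sqrt{(\log d)/m}\big)\,\|Ax^\star-b\|_2\,\|A^\dagger\|_\op .
\]
The first factor is at most $\epsilon/\sqrt d$ when $M\ge CN_\star$ and $m\ge C\epsilon^{-2}d\log d$.
\end{proof}

\begin{proof}[Proof of part (b) of both theorems]
We first evaluate $\beta$ on the instance in Eq.~\eqref{eq:inst}. Let $P_d$ be the projection onto the first $d$ coordinates, and let $Q:=FP_dF$. The entry $Q_{jk}$ equals $d/N$ if $j\equiv k\pmod d$ and is zero otherwise. The entries of $UU^\top-Q$ are $O(1/N)$. Comparing absolute row sums, we see that the entrywise cube of $UU^\top$ is within $O(d/N^2)$ of $(d/N)^2Q$ in operator norm. Hence the coordinate of $\beta$ belonging to the first column is
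\[
-\Big(\frac{\nu d}N\Big)^2\Big(\frac{(e_0+e_d)^\top P_d(e_0-e_d)}2+O(1/d)\Big)
=-\Big(\frac{\nu d}N\Big)^2\Big(\frac12+O(1/d)\Big).
\]
Here $\nu d/N$ equals $\theta$ in the sampled model and $2\theta$ in the pooled model.

The first-order term for this coordinate is $(\|Se_0\|_2^2-\|Se_d\|_2^2)/2$. It vanishes in the sampled model. In the pooled model it is $O(m^{-1/2})$ with probability $0.9$, since each squared norm is distributed as $\chi^2_m/m$. By Lemma~\ref{lem:core}, this instance has error at least $\theta^2/3-O(m^{-1/2})$ with probability greater than $\delta$.

By the same lemma, the instance of Lemma~\ref{lem:low} has error at least $c_1\Xi-5\theta^2-O(m^{-1/2})$ with probability greater than $\delta$. We use the first instance if $\theta^2\ge c_1\Xi/10$, and the second otherwise. In either case, with probability greater than $\delta$,
\[
\|\widehat x-x^\star\|_\infty\ge\Omega(\Xi+\theta^2)-O(m^{-1/2}).
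\]
If $M\le N_\star/C$, then $\Xi+\theta^2\ge\sqrt{C/2}\cdot\epsilon/\sqrt d$. The subtracted term is $o(\Xi)$ in the sampled model, and it is $o(\epsilon/\sqrt d)$ in the pooled model by the hypothesis on $m$. So Eq.~\eqref{eq:target} fails.
\end{proof}

\subsection{Running Time}

In Theorem~\ref{thm:pool}(a) we can choose $m=\widetilde O(\epsilon^{-2}d)$ and $N=O(n+m+N_\star)$. One Hadamard transform per column then computes $(SA,Sb)$ in
\[
O(Nd\log N)=\widetilde O\big(nd+\epsilon^{-2}d^2+\epsilon^{-1/2}d^{9/4}\big)
\]
arithmetic operations, compared with $\widetilde O(nd+\epsilon^{-2}d^4)$ in~\cite{sz26}. The cost of solving the $m\times d$ sketched problem is additional. If $n\ge\max\{m,CN_\star\}$, it is enough to round $n$ up to a power of two.

\end{document}
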